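# Identification and estimation of jump magnitudes in nonparametric regression models with covariates missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump regression with an incompletely observed covariate has been studied under the assumption that the covariate is missing at random. We ask what can be learned when the selection probability is an unknown, positive, continuous function of both the covariate and the response. The errors are independent of the covariate and have an unknown, positive, continuous density with a monotone right tail. The curve is then not identifiable in general, but its jump points are. So are the jump magnitudes, unless the error tail is at least doubly exponentially light, and a counterexample shows that this threshold is sharp. Under further smoothness and tail regularity conditions, we estimate the magnitudes at the complete-data rate $n^{-2/5}$ whenever two jumps differ in absolute size and the errors are not normal. The estimator needs no model for the selection or the errors. Normal errors with unknown variance are a true exception: over a smoothness class in which the selection probability may decay in the tails, the minimax rate is $(\log\log n)^7/(\log n)^4$.

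**Mathematics Subject Classification.** 62G08, 62D10, 62G20.

**Keywords and phrases:** Jump regression, nonignorable missing data, identifiability, minimax rate.

## 1. Introduction

Consider a response $Y$ and a covariate $X\in[0,1]$ related by

$$Y=g(X)+\varepsilon, \tag{1.1}$$

where $\varepsilon$ has mean zero and is independent of $X$, and the unknown function $g$ has finitely many jumps. In quality control and in regression discontinuity studies, the positions and sizes of the jumps are often the main object of interest.

For complete data the problem is well understood. Müller [1] and Wu and Chu [2] estimated jumps by comparing kernel fits, and Gijbels *et al.* [3] constructed a local linear smoother that preserves them. When $g$ has two bounded derivatives on each side of a jump, the best rate for its magnitude is $n^{-2/5}$ (see Porter [4]).

Now let $Y$ always be recorded, and let $\delta=1$ if $X$ is recorded and $\delta=0$ otherwise. Rabhi *et al.* [5] extended the method of [3] to this setting by inverse probability weighting (IPW). Like Wang *et al.* [6] and Efromovich [7] for smooth curves, they assume that $X$ is missing at random (MAR):

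$$\mathbb P(\delta=1\mid X,Y)=\mathbb P(\delta=1\mid Y). \tag{1.2}$$

This is doubtful for a covariate such as income, whose own value affects the willingness to report it. We therefore ask whether (1.2) is needed for the jumps at all. In its place we assume that

$$\pi(x,y):=\mathbb P(\delta=1\mid X=x,Y=y)\quad\text{is positive and continuous.} \tag{1.3}$$

Existing identification results for data missing not at random rest on additional structure. Breunig and Haan [8] use an instrument, and Miao *et al.* [9] use normal or normal mixture models with restricted mechanisms. Zhang *et al.* [10] treat independent errors when selection depends on the response alone. D'Haultfœuille and Maurel [11] assume that selection ceases to depend on the covariates for large responses. Dong [12] studies sample selection at a discontinuity, with effects and bounds that refer to selected subpopulations. We know of no earlier result that identifies a jump magnitude under (1.3).

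We obtain three results, under the conditions listed in Section 2.

1. The magnitudes are identifiable unless the right tail of the errors is at least doubly exponentially light. This threshold is sharp. For regular tails we determine exactly which features of (1.1) are identifiable.
2. If two jumps differ in absolute size and the errors are regular and not normal, all magnitudes can be estimated at the rate $n^{-2/5}$ from the complete cases alone. Thus the rate that the fits of [5] attain under MAR, with a known or correctly specified selection model, needs neither assumption.
3. For normal errors of unknown variance, the minimax rate is $(\log\log n)^7/(\log n)^4$, whatever the number of jumps.

Several ingredients are borrowed. The cancellation of a selection factor in a density ratio is familiar from case-control studies (Prentice and Pyke [13]). Our tail argument is a form of identification at infinity (Chamberlain [14], and [11]). The estimating equation is an analogue of the cross-relation in blind channel identification (Xu *et al.* [15]), and its analysis is related to the linear independence of translates (Edgar and Rosenblatt [16]). The counterexample was suggested by solitary waves in chains of beads (English and Pego [17]).

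The normal case leads to estimating an unknown noise variance in deconvolution, studied by Matias [18], Kneip *et al.* [19] and Kotekal [20]. The last paper obtains the rate $\log\log n/\log n$ for arbitrary bounded means. Our signals form a smaller class, and we derive the rate we need by moment methods in the spirit of [20] and Wu and Yang [21].

Section 2 gives the procedures and the theorems. Section 3 works out two examples, and Section 4 concludes. The proofs are in Appendix A.

## 2. Methodology and main results

Let $0<s_1<\dots<s_J<1$ be the jump points, and put

$$a_j=g(s_j-),\qquad b_j=g(s_j+),\qquad d_j=b_j-a_j\ne0 .$$

All these quantities, including $J$, are unknown. Write $f$ for the density of $X$ and $\varphi=e^{-\psi}$ for that of $\varepsilon$. A *model* is a quadruple $(f,g,\varphi,\pi)$. The data are $n$ independent copies of $(\delta,\delta X,Y)$.

### 2.1. The observed distribution

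Knowing the law of one observation is the same as knowing the complete-case subdensity and the density of the response,

$$p(x,y)=f(x)\pi(x,y)\varphi(y-g(x)),\qquad q(y)=\int_0^1\varphi(y-g(x))f(x)\,dx .$$

Two models are *observationally equivalent* if they have the same $p$ and $q$. Let $p_j^\pm(y)=p(s_j\pm,y)$. When $f$ and $\pi$ are continuous they cancel from the ratio of these limits, so that

$$\ell_j(y):=\log\frac{p_j^+(y)}{p_j^-(y)}=\psi(y-a_j)-\psi(y-b_j). \tag{2.1}$$

The difficulty is to recover $d_j$ from (2.1) without knowing $\psi$. We use the following assumptions.

**(A1)** The density $f$ is continuous and positive on $[0,1]$. The function $g$ is right-continuous with left limits, and continuous except at the $s_j$. The density $\varphi$ is continuous and positive on $\mathbb R$, has mean zero, and is nonincreasing on some half-line $[t_0,\infty)$.

**(A2)** The function $\pi:[0,1]\times\mathbb R\to(0,1]$ is continuous.

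**(A3)** $\liminf_{t\to\infty}t^{-1}\log\psi(t)=0$.

**(A4)** The function $|\psi|$ is bounded by a polynomial, $\psi$ is $C^2$ on a right half-line, and $\psi''(t)$ has a limit in $[0,\infty]$ as $t\to\infty$.

**(A5)** The following hold for a constant $L\ge1$.

- The points $0,s_1,\dots,s_J,1$ are at least $1/L$ apart, $1/L\le f\le L$, $|g|\le L$ and $|d_j|\ge1/L$.
- The functions $f$ and $\pi$ are $L$-Lipschitz, and so is $g$ between its jumps.
- On each of $(s_j-1/L,s_j)$ and $(s_j,s_j+1/L)$, the derivatives $f'$, $g'$ and $\partial_x\pi(\cdot,y)$ exist and are $L$-Lipschitz.
- The density $\varphi$ is $C^2$, $\int(|\varphi'|+|\varphi''|)\le L$, and $t_0\le L$.

**(A6)** $\max_j|d_j|-\min_j|d_j|\ge1/L$.

**Remark 2.1.** Under (A1), condition (A3) fails only if $\varphi(t)\le\exp(-e^{\lambda t})$ for some $\lambda>0$ and all large $t$. Condition (A4) implies (A3). It holds with a finite limit for normal, logistic, Laplace and Student densities and for finite normal mixtures. Conditions (A5) and (A6) are used only for estimation. We never require $\pi$ to be bounded away from zero.

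### 2.2. Identification when $\pi(X,Y)$ is unknown

**Theorem 2.2.** *Consider two observationally equivalent models satisfying (A1) and (A2).*

*(i) They have the same jump points.*

*(ii) If one of them satisfies (A3), they have the same jump magnitudes. If $\psi(t+1)/\psi(t)\to1$, then*

$$d_j=\lim_{t\to\infty}\frac{\int_0^t\ell_j(y)\,dy}{-\log q(t)} . \tag{2.2}$$

*(iii) If $J\ge1$ and both satisfy (A4) with a finite limit, they have the same error density, the same limits $a_j,b_j$, and the same law of $g(X)$.*

*Conversely, let two triples $(f,g,\varphi)$ satisfy (A1) and share their jump points and the features in (iii). Then they are observationally equivalent for suitable selection probabilities satisfying (A2).*

Under the conditions of (iii), a single jump therefore identifies the whole error distribution, although the curve between jumps may still be rearranged. Formula (2.2) also gives the incomplete cases an essential role, since they are needed for its denominator. The next result shows that the value $0$ in (A3) cannot be replaced by any positive bound.

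**Theorem 2.3.** *For every $\lambda>0$ there are two observationally equivalent models satisfying (A1) and (A2), with uniform design and a single jump, whose magnitudes are $1$ and $2$. Both error densities are even and log-concave, and both satisfy*

$$\limsup_{t\to\infty}t^{-1}\log\psi(t)\le\lambda .$$

### 2.3. Estimation when the errors are not normal

With two jumps, (2.1) gives two different increments of the same function $\psi$. Since increments commute,

$$\ell_j(y-a_k)-\ell_j(y-b_k)=\ell_k(y-a_j)-\ell_k(y-b_j). \tag{2.3}$$

Neither $\pi$ nor $\psi$ appears in this identity. To avoid logarithms of estimated densities we use its multiplicative form. For $\theta=(\alpha_j,\beta_j)_{j\le J}$, let

$$F_{jk}(\theta,y)=p_j^+(y-\alpha_k)\,p_j^-(y-\beta_k)\,p_k^-(y-\alpha_j)\,p_k^+(y-\beta_j),$$

$$M(\theta)=\max_{j<k}\sup_t\Big|\int_{-\infty}^t\{F_{jk}(\theta,y)-F_{kj}(\theta,y)\}\,dy\Big| . \tag{2.4}$$

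By (2.3), $M$ vanishes at $\theta_0=(a_j-a_1,b_j-a_1)_{j\le J}$. Put $h=n^{-1/5}$ and proceed as follows.

*Step 1 (jump points).* Let $N=\lceil\sqrt n\rceil$, $I_m=[(m-1)/N,m/N)$ and

$$A_m(t)=\frac Nn\sum_{i=1}^n\delta_i\mathbf 1(X_i\in I_m,\ Y_i\le t).$$

Flag $m\in\{2,\dots,N-1\}$ if $\sup_t|A_{m+1}(t)-A_{m-1}(t)|>h$. Let $\widehat J$ be the number of runs of consecutive flagged indices. Set $\widehat s_j=m/N$, where $m$ is the first index of the $j$th run.

*Step 2 (one-sided densities).* Let $K(u)=(28-18u)\mathbf 1(1\le u\le2)$, so that $\int K=1$ and $\int uK(u)\,du=0$. Define

$$\widehat P_j^\pm(t)=\frac1{nh}\sum_{i=1}^n\delta_iK\Big(\pm\frac{X_i-\widehat s_j}{h}\Big)\mathbf 1(Y_i\le t),\qquad
\widehat p_j^\pm(y)=\frac{\widehat P_j^\pm(y+h)-\widehat P_j^\pm(y-h)}{2h}.$$

*Step 3 (signs).* Consider the step function

$$\widehat H_j(t)=(\widehat P_j^+-\widehat P_j^-)(\infty)-(\widehat P_j^+-\widehat P_j^-)(t).$$

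Let $\widehat\varsigma_j$ be its sign on the rightmost step on which $|\widehat H_j|>h$.

*Step 4 (magnitudes).* Define $\widehat M$ by putting $\widehat p_j^\pm$ into (2.4). Over the set $\Theta=\{\theta:\alpha_1=0,\ \widehat\varsigma_j(\beta_j-\alpha_j)>0\text{ for all }j\}$, let $\widehat\theta$ minimise

$$\widehat M(\theta)+h^2\operatorname{pen}(\theta),\qquad \operatorname{pen}(\theta)=|\theta|+\sum_j|\beta_j-\alpha_j|^{-1}. \tag{2.5}$$

Set $\widehat d_j=\widehat\beta_j-\widehat\alpha_j$. If any step is undefined, return an arbitrary value.

To state uniform results, fix $J$, $L$, a continuous function $\pi_*:\mathbb R\to(0,1]$ and a set $\Phi$ of positive $C^2$ densities. Let $\mathcal M(\Phi)$ consist of the models with $J$ jumps that satisfy (A1), (A2), (A5), and (A6) if $J\ge2$, and that have

$$\varphi\in\Phi,\qquad \pi(x,y)\ge\pi_*(y)/L .$$

Call $\Phi$ *compact* if it is compact for locally uniform convergence of $(\psi,\psi')$. The procedure above uses none of $J,L,\pi_*,\Phi$.

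**Theorem 2.4.** *Let $J\ge2$, and let $\Phi$ be a compact set of non-normal densities satisfying (A4). Then, uniformly over $\mathcal M(\Phi)$, we have $\mathbb P(\widehat J=J)\to1$ and*

$$\max_j|\widehat d_j-d_j|=\mathcal O_{\mathbb P}(n^{-2/5}).$$

*If some member of $\Phi$ meets the conditions on $\varphi$ in (A1) and (A5) and has finite Fisher information, then for large $L$ no estimator has a faster uniform rate, even when $\pi\equiv1$.*

Taking $\Phi=\{\varphi\}$ and $\pi_*(y)=\min_x\pi(x,y)$ gives the rate $n^{-2/5}$ at every single non-normal model satisfying (A1), (A2) and (A4)–(A6), however quickly $\pi$ decays.

**Remark 2.5.** (i) Unequal sizes cannot be dispensed with in a complete-case method. Suppose that all $|d_j|$ equal $d$ and that $\varphi$ is bounded. Replace $\varphi$ by the density proportional to $\varphi(\cdot-d/4)\varphi(\cdot+d/4)$, and halve each jump about its midpoint. Then move the mean of the new error into $g$. No $\ell_j$ changes, so by Lemma A.1 the two triples give the same $p$ under suitable selection probabilities.

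(ii) The incomplete cases restore consistency. Fix a model with $J\ge1$ satisfying (A1), (A2), (A5) and $\psi(t+1)/\psi(t)\to1$. Let $\widehat q(y)=(2nh)^{-1}\#\{i:|Y_i-y|\le h\}$. Let $t_n$ be the largest integer $t\le\log n$ such that $\widehat p_j^\pm,\widehat q\ge\sqrt h$ on $[0,t]$.

These three estimators have uniform error $\mathcal O_{\mathbb P}(h)$, by Lemma A.4 and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Hence $t_n\to\infty$ in probability, and their logarithms have error $\mathcal O_{\mathbb P}(\sqrt h)$ on $[0,t_n]$. The plug-in version of (2.2) at $t_n$ is therefore consistent.

### 2.4. Estimation when the errors are normal

Let $\Phi_N$ be the set of $\mathcal N(0,\sigma^2)$ densities with $1/L\le\sigma\le L$. Now $\ell_j$ is linear with slope $d_j/\sigma^2$, so (2.3) determines the magnitudes only up to a common factor. We estimate $\sigma^2$ from all $n$ responses.

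Let $\mathcal G$ be the set of laws $\mu$ on $[-L,L]$ whose right endpoint $G$ satisfies $\mu([G-u,G])\ge u/L^2$ for $0<u\le1$. By (A5), the law of $g(X)$ belongs to $\mathcal G$. Put $r=\lfloor\log n/(20\log\log n)\rfloor$.

Call $(\sigma,\mu)\in[1/L,L]\times\mathcal G$ *feasible* if each of the first $2r$ moments of $\mu*\mathcal N(0,\sigma^2)$ is within $n^{-1/3}$ of the corresponding sample moment of $Y$. Take $\widehat\sigma$ from any feasible pair, and set

$$\widehat d_j^{\,N}=\widehat\sigma^2\log\frac{\widehat p_j^+(1)\,\widehat p_j^-(0)}{\widehat p_j^-(1)\,\widehat p_j^+(0)} . \tag{2.6}$$

**Theorem 2.6.** *Let $J\ge1$ and $\rho_n=(\log\log n)^7/(\log n)^4$.*

*(i) Uniformly over $\mathcal M(\Phi_N)$, we have $\mathbb P(\widehat J=J)\to1$ and $\max_j|\widehat d_j^{\,N}-d_j|=\mathcal O_{\mathbb P}(\rho_n)$.*

*(ii) Suppose that $\pi_*(y)\le e^{-2y^2}$ and that $L$ is large enough, depending on $J$. Then for some $c>0$,*

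$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal M(\Phi_N)}\mathbb P(|T_n-d_1|\ge c\rho_n)\ge\tfrac12,$$

*where the infimum is over all estimators.*

Thus, among smooth densities satisfying (A4), the normal is the only exception to Theorem 2.4, and no other procedure removes the exception.

## 3. Examples

**Failure of weighting.** Let $X$ be uniform and $\varepsilon$ standard normal. Let $g=-1$ on $[0,1/2)$ and $g=1$ on $[1/2,1]$. For $\kappa>0$ take

$$\pi(x,y)=\tfrac12-\tfrac12\big(1-4|x-\tfrac12|\big)\big(1-e^{-\kappa y^2/2}\big).$$

The factor involving $x$ integrates to zero on each half of $[0,1]$. Hence $\mathbb P(\delta=1\mid Y)=1/2$, a logistic model for this probability fits exactly, and the IPW weights are constant.

The complete-case means on the two sides of the jump are $\pm1/(1+\kappa)$. The one-sided IPW fits therefore estimate a jump of $2/(1+\kappa)$, which can be arbitrarily small. In contrast, $\ell_1(y)=2y$ and $-\log q(t)\sim t^2/2$, so (2.2) returns the true value $2$.

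**The test curve of [5].** This curve has jumps $1.2$ and $0.8$ at $0.3$ and $0.7$. With logistic or Student errors, Theorem 2.4 recovers both at the rate $n^{-2/5}$ under every positive selection probability satisfying (A5). The normal errors used in [5] fall under Theorem 2.6.

The curve itself is not identifiable under (1.3). Compose it on $[0.3,0.7)$ with the map that crosses this interval forwards, backwards and forwards again at triple speed. Under the uniform design this preserves the one-sided limits and the law of $g(X)$, so the converse in Theorem 2.2 applies. Yet it changes $g$ almost everywhere on the interval.

## 4. Conclusion

With independent errors and a monotone tail satisfying (A3), positivity and continuity of the selection probability can replace MAR in identifying the jumps of a regression curve. Under the conditions of Theorem 2.4, the replacement costs nothing in the rate of convergence. For normal errors the minimax rate becomes logarithmic.

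Three questions remain. First, for non-normal errors and jumps of a single absolute size, we prove consistency but do not find the best rate. Second, confidence intervals would require a limit distribution for (2.5) or a related estimator. Third, our tuning constants were chosen for the proofs, and we have not studied finite-sample performance.

## Appendix A. Proofs of technical results

We begin with two constructions that are used repeatedly.

**Lemma A.1.** *Let two triples satisfy (A1) and have the same jump points and the same functions $\psi(\cdot-a_j)-\psi(\cdot-b_j)$. Let $\gamma,\widetilde\gamma$ be their joint densities of $(X,Y)$, and let $\omega:\mathbb R\to(0,1]$ be continuous. Then*

$$\pi=\omega(y)\frac{\widetilde\gamma}{\gamma+\widetilde\gamma},\qquad\widetilde\pi=\omega(y)\frac{\gamma}{\gamma+\widetilde\gamma}$$

*satisfy (A2) and give $p=\widetilde p$. The total variation distance between the two laws of an observation is $\frac12\int|q-\widetilde q|$.*

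*Proof.* Across $x=s_j$, both $\gamma$ and $\widetilde\gamma$ are multiplied by $e^{\ell_j(y)}$, so their ratio is continuous. Clearly $\pi\gamma=\widetilde\pi\widetilde\gamma$. The incomplete cases have subdensity $q-\int p\,dx$, which gives the last claim. □

**Lemma A.2.** *Let $\mu$ have a Lipschitz quantile function $\xi$, let $I$ be a bounded interval, and let $z_0,z_1\in(0,1)$. There is a Lipschitz function on $I$, with end values $\xi(z_0)$ and $\xi(z_1)$, that maps the uniform law on $I$ to $\mu$.*

*Proof.* Travel from $z_0$ down to $0$, up to $1$, and down to $z_1$. Level $z$ is passed $k(z)=1+\mathbf 1(z<z_0)+\mathbf 1(z>z_1)$ times. Use the speed $k(z)/|I|$ at that level, so that the total time spent in $dz$ is $|I|\,dz$. Compose this path with $\xi$. □

### A.1 Proof of Theorem 2.2

(i) A density cannot be periodic, so $\ell_j\not\equiv0$. The jump points are therefore exactly the $s$ with $p(s+,\cdot)\ne p(s-,\cdot)$.

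(ii) Let $B$ bound $|g|$ and $|\widetilde g|$. Put $R(t)=\int_0^t\ell_j$ and $Q=-\log q$, which are common to the two models. By (2.1),

$$R(t)=\int_{t-b_j}^{t-a_j}\psi(y)\,dy+C$$

for a constant $C$. Since $\psi$ is eventually nondecreasing and tends to infinity, for large $t$ we have

$$\frac{R(t)-C}{d_j}\in[\psi(t-B),\psi(t+B)],\qquad Q(t)\in[\psi(t-B),\psi(t+B)]. \tag{A.1}$$

This proves (2.2). The same bounds hold in the second model, whence

$$\psi(t-2B)\le Q(t-B)\le\widetilde\psi(t)\le Q(t+B)\le\psi(t+2B).$$

It follows that $(R(t)-\widetilde C)/\widetilde d_j\in[\psi(t-3B),\psi(t+3B)]$.

Suppose the first model satisfies (A3). Then there are $t_i\to\infty$ with $\psi(t_i+3B)/\psi(t_i-3B)\to1$, since otherwise $\psi$ would grow at least geometrically. Along this sequence $R(t_i)/\psi(t_i)$ converges both to $d_j$ and to $\widetilde d_j$.

(iii) By (ii) and (2.1), the function $\psi(\cdot-a_j)-\widetilde\psi(\cdot-\widetilde a_j)$ has period $|d_j|$. Its second derivative has a limit at $+\infty$, so that derivative is constant. By periodicity the function itself is constant. Both densities integrate to one and have mean zero, so $a_j=\widetilde a_j$ and $\varphi=\widetilde\varphi$, and then $b_j=\widetilde b_j$.

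The characteristic function of $\varepsilon$ is nonzero near the origin. Hence $q=\widetilde q$ forces the characteristic functions of the two laws of $g(X)$ to agree there. Both are entire, so the laws coincide.

The converse follows from Lemma A.1. □

### A.2 Proof of Theorem 2.3

Fix $w\ge2$ with $(\log4)/w\le\lambda$, and let $\nu$ be the uniform law on $[-w,w]$. We first construct even, positive, log-concave densities $u,v$ with

$$u=\nu*v,\qquad v(y)\propto u(y-\tfrac12)\,u(y+\tfrac12). \tag{A.2}$$

Let $E(y)=4^{|y|/w}\log16-\log8$ and $B=36we^{2E(2w)}$. Let $\mathcal C$ be the set of even convex functions $\psi$ with

$$\psi(0)=0,\qquad \psi\le E,\qquad \int e^{-\psi}\le B.$$

This set is convex and contains $|y|/w$. It is compact for locally uniform convergence, by the Arzelà–Ascoli theorem and Fatou's lemma. For $\psi\in\mathcal C$ put $\chi(z)=\psi(z-\frac12)+\psi(z+\frac12)$ and

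$$T\psi(y)=-\log\frac{\int_{y-w}^{y+w}e^{-\chi}}{\int_{-w}^we^{-\chi}} .$$

The map $T$ is continuous, and $T\psi$ is even and vanishes at $0$. It is convex because a convolution of log-concave functions is log-concave. We check the two remaining conditions for $T\psi\in\mathcal C$.

*The envelope.* For $0\le y\le w$, the numerator includes the integral over $[0,w]$, so $T\psi(y)\le\log2\le E(y)$. For $y>w$, restrict the numerator to $[y-w,y-3w/4]$, where $\chi\le2\psi(y-w/2)$. The denominator is at most $2w$, so

$$T\psi(y)\le\log8+2E(y-w/2)=E(y).$$

*The integral.* Let $a=\psi(2w)\le E(2w)$. We have $\chi\le2a$ on $[-w,w]$. Convexity gives $\chi\ge2\psi$ everywhere and $\psi(y)\ge3a$ for $|y|\ge6w$. Therefore

$$\int e^{-T\psi}\le e^{2a}\int e^{-2\psi}\le e^{2a}\big\{e^{-3a}B+12w(1-e^{-3a})\big\}\le e^{-a}B+(1-e^{-a})\,36we^{2a}\le B .$$

By the Schauder–Tychonoff theorem, $T$ has a fixed point $\psi$. Normalising $e^{-\psi}$ and $e^{-\chi}$ gives (A.2), and $\psi\le E$ gives the stated tail bound for both densities.

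In the first model, take the error density $u$, with $g=-1$ on $[0,\frac12)$ and $g=1$ on $[\frac12,1]$. In the second, take the error density $v$. Use Lemma A.2 to choose $\widetilde g$ with $\widetilde g(\frac12\pm)=\pm\frac12$, whose laws on the two halves are uniform on $[-1-w,-1+w]$ and $[1-w,1+w]$.

The first equation in (A.2) gives $q=\widetilde q$. The second gives

$$\frac{v(y-\frac12)}{v(y+\frac12)}=\frac{u(y-1)}{u(y+1)} .$$

Lemma A.1 completes the proof. □

### A.3 Proof of Theorem 2.4

Non-normality enters through the following lemma.

**Lemma A.3.** *Let $e^{-\psi}$ be a continuous non-normal density satisfying (A4). If $D$ is a compactly supported distribution with $D*\psi=0$, then $D$ annihilates every polynomial of degree at most $4$.*

*Proof.* Assume $D\ne0$. Its Fourier transform is entire, so its real zeros are isolated, and they contain the support of the Fourier transform of $\psi$. Let $\chi$ be a Schwartz function whose transform is supported sufficiently near a point $\omega$. Then $\chi*\psi$ is $e^{i\omega y}$ times a polynomial.

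Using a smooth cutoff, write $\psi=\psi_1+\psi_2$, where $\psi_1$ is $C^2$ and vanishes on a left half-line, and $\psi_2$ vanishes on a right half-line. Polynomial growth gives $\chi''*\psi_2(y)\to0$ as $y\to\infty$. Let $c=\lim_{t\to\infty}\psi''(t)$.

Suppose $c<\infty$. Then $\psi_1''$ is bounded and $\chi*(\psi''-c)$ tends to zero at $+\infty$. Being $e^{i\omega y}$ times a polynomial, it vanishes. As $\omega$ and $\chi$ are arbitrary, $\psi''=c$ in the sense of distributions. The density is then normal, a contradiction.

Hence $c=\infty$. Take $\omega=0$ and $\chi\ge0$ with $\int\chi=1$, for instance a normalised square of a real band-limited Schwartz function. Then $P=\chi*\psi$ is a polynomial and $D*P=0$. Since $\psi_1''$ is bounded below and tends to infinity, $P''(y)\to\infty$. By Jensen's inequality,

$$e^{-P}\le\chi*e^{-\psi}\le\sup\chi,$$

so $P$ is bounded below. Thus $P$ has even degree at least $4$. Its derivatives span all polynomials up to that degree, and convolution with $D$ annihilates each of them. □

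To prove a uniform bound, it suffices to show that every sequence of models and increasing sample sizes has a subsequence along which the bound holds. By compactness of $\Phi$ and the Arzelà–Ascoli theorem, we may assume that:

- $a_j$ and $b_j$ converge;
- $\psi$, $\psi'$ and $f(s_j)\pi(s_j,\cdot)$ converge locally uniformly, with limiting error density in $\Phi$.

Then $p_j^\pm$ converge locally uniformly to positive functions satisfying (2.1). By Scheffé's lemma they also converge in $L^1$. We work along such a sequence and suppress its index. Put $P_j^\pm(t)=\int_{-\infty}^tp_j^\pm$.

**Lemma A.4.** *With probability tending to one, $\widehat J=J$ and $\widehat\varsigma_j=\operatorname{sign}d_j$ for all $j$. Moreover,*

$$\|\widehat p_j^\pm-p_j^\pm\|_\infty=\mathcal O_{\mathbb P}(h),\qquad\|\widehat p_j^\pm\|_1=\mathcal O_{\mathbb P}(1),\qquad\sup_t\Big|\int_{-\infty}^t(\widehat p_j^\pm-p_j^\pm)\Big|=\mathcal O_{\mathbb P}(h^2). \tag{A.3}$$

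*This requires neither (A4), (A6) nor non-normality.*

*Proof.* Let $P(x,t)=\int_{-\infty}^tp(x,y)\,dy$. By (A5), $P(\cdot,t)$ is Lipschitz between jumps and has a Lipschitz derivative on each side near a jump, uniformly in $t$.

Apply Bernstein's inequality to the number of complete cases in each cell, and the DKW inequality conditionally on that number. This gives

$$\max_m\sup_t|A_m(t)-\mathbb EA_m(t)|=\mathcal O_{\mathbb P}\big(n^{-1/4}\sqrt{\log n}\big)=o_{\mathbb P}(h).$$

Also, $\sup_t|P_j^+-P_j^-|$ has a positive limit. With probability tending to one, therefore, each cell containing a jump is flagged, and every flagged cell contains a jump or adjoins one that does. On this event $\widehat J=J$, and $\widehat s_j$ is one of two deterministic points within $1/N$ of $s_j$.

Fix either point in place of $\widehat s_j$. Since $1/N=o(h^2)$, the kernel windows lie on the correct sides of $s_j$. The moment conditions on $K$ then give $\widehat P_j^\pm$ a bias $\mathcal O(h^2)$, uniformly in $t$.

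For the centred part, symmetrise, order the observations by $Y_i$, and apply Doob's inequality conditionally on the data. Its expected supremum is $\mathcal O((nh)^{-1/2})=\mathcal O(h^2)$. Hence

$$\|\widehat P_j^\pm-P_j^\pm\|_\infty=\mathcal O_{\mathbb P}(h^2). \tag{A.4}$$

The functions $p_j^\pm$ are uniformly Lipschitz, and $\int_{-\infty}^t\widehat p_j^\pm$ is the average of $\widehat P_j^\pm$ over $[t-h,t+h]$. This gives the first and third bounds in (A.3). The second holds because $\|\widehat p_j^\pm\|_1$ is at most the total variation of $\widehat P_j^\pm$, which has bounded mean at either fixed point.

Finally, let $H_j(t)=\int_t^\infty(p_j^+-p_j^-)$. For $y\ge2L$, monotonicity of $\varphi$ gives $d_j(p_j^+-p_j^-)(y)\ge0$. Equality cannot hold on a whole half-line, because $\varphi$ is positive and integrable. So $d_jH_j(t)>0$ for all $t\ge2L$. The same argument applies to the limit, so $|H_j(2L)|$ stays bounded away from zero.

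By (A.4), with probability tending to one, $\|\widehat H_j-H_j\|_\infty<h<|\widehat H_j(2L)|$. The step selected in Step 3 then meets $[2L,\infty)$, and there $\widehat H_j$ has the sign of $d_j$. □

*Proof of Theorem 2.4.* We work on the event that $\widehat J$ and the signs are correct.

**(a) Error of the criterion.** Expand each $\widehat F_{jk}-F_{jk}$ in the four estimation errors. By (A.3), a term containing at least two errors has $L^1$ norm $\mathcal O_{\mathbb P}(h^2)$.

In a term with one error, the other three factors form a bounded function whose total variation is bounded uniformly in $\theta$, by (A5). Integration by parts and the last bound in (A.3) show that the integral of this term over $(-\infty,t]$ is $\mathcal O_{\mathbb P}(h^2)$, uniformly in $t$ and $\theta$. Thus

$$\sup_\theta|\widehat M(\theta)-M(\theta)|=\mathcal O_{\mathbb P}(h^2).$$

Since $M(\theta_0)=0$ and $\operatorname{pen}(\theta_0)$ is bounded, (2.5) gives

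$$\operatorname{pen}(\widehat\theta)=\mathcal O_{\mathbb P}(1),\qquad M(\widehat\theta)=\mathcal O_{\mathbb P}(h^2). \tag{A.5}$$

It remains to prove that for each $B$ there is $c>0$ such that, for large $n$,

$$M(\theta)\ge c|\theta-\theta_0|\quad\text{whenever }\theta\in\Theta,\ \operatorname{pen}(\theta)\le B. \tag{A.6}$$

If this fails, then along a subsequence there are $\theta_n\ne\theta_0$ with

$$\frac{M(\theta_n)}{|\theta_n-\theta_0|}\to0,\qquad \theta_n\to\theta_*\in\Theta,\qquad \frac{\theta_n-\theta_0}{|\theta_n-\theta_0|}\to\dot\theta,$$

where $|\dot\theta|=1$ and $\dot\alpha_1=0$.

Write $[a]$ for the unit mass at $a$, and set

$$\nu_{jk}(\theta)=([\alpha_k]-[\beta_k])*([a_j]-[b_j])-([\alpha_j]-[\beta_j])*([a_k]-[b_k]).$$

Then $\nu_{jk}(\theta_0)=0$, and by (2.1),

$$F_{jk}-F_{kj}=F_{kj}\big(e^{\nu_{jk}(\theta)*\psi}-1\big). \tag{A.7}$$

The integral of (A.7) over any bounded interval is at most $2M(\theta)$ in absolute value.

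**(b) Uniqueness of the zero.** Since $M(\theta_n)\to0$, passing to the limit in these integrals gives $\nu_{jk}(\theta_*)*\psi=0$ for the limiting $\psi,a_j,b_j$. By Lemma A.3, the Laplace transform of $\nu_{jk}(\theta_*)$ is $\mathcal O(z^5)$ at the origin. Now

$$e^{az}-e^{bz}=-(b-a)z\exp\Big\{\frac{a+b}2z+\frac{(b-a)^2}{24}z^2+\mathcal O(z^4)\Big\}.$$

At $\theta_*$, put $e_j=\beta_j-\alpha_j$ and $c_j=\alpha_j+\beta_j-a_j-b_j$. Comparing the terms of orders $2$, $3$ and $4$ yields

$$e_kd_j=e_jd_k,\qquad c_j=c_k,\qquad e_k^2+d_j^2=e_j^2+d_k^2 .$$

The first equation and the sign constraints give $e_j=\kappa d_j$ for a common $\kappa>0$. The third becomes $(\kappa^2-1)(d_k^2-d_j^2)=0$, so $\kappa=1$ by (A6). The second equation and $\alpha_1=0$ now show that $\theta_*=\lim\theta_0$.

**(c) Nondegeneracy.** Divide (A.7) at $\theta_n$ by $|\theta_n-\theta_0|$, which tends to zero by (b). Integrate over bounded intervals and pass to the limit, using the locally uniform convergence of $\psi'$. After a translation this gives $\dot\nu_{jk}*\psi'=0$, where

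$$\begin{aligned}\dot\nu_{jk}={}&(\dot\alpha_k-\dot\alpha_j)[a_j+a_k]-(\dot\alpha_k-\dot\beta_j)[b_j+a_k]\\&-(\dot\beta_k-\dot\alpha_j)[a_j+b_k]+(\dot\beta_k-\dot\beta_j)[b_j+b_k].\end{aligned}$$

Lemma A.3, applied to the derivative of $\dot\nu_{jk}$, shows that $\dot\nu_{jk}$ annihilates all cubic polynomials. If $|d_j|\ne|d_k|$, its four support points are distinct, so all four coefficients vanish. Hence $\dot\alpha_j=\dot\beta_j=\dot\alpha_k=\dot\beta_k$.

By (A6), the pairs with $|d_j|\ne|d_k|$ form a connected graph on $\{1,\dots,J\}$. As $\dot\alpha_1=0$, we get $\dot\theta=0$, a contradiction. This proves (A.6), and (A.5) gives $|\widehat\theta-\theta_0|=\mathcal O_{\mathbb P}(h^2)$.

**(d) Lower bound.** Take $f\equiv\pi\equiv1$ and a step function $g$ with jumps of unequal sizes. Compare it with

$$g(x)+h^2\big(1-(x-s_1)/h\big)_+^3\,\mathbf 1(x\ge s_1).$$

Both models belong to the class for large $L$, and their first magnitudes differ by $h^2$. Finite Fisher information makes their squared Hellinger distance $\mathcal O(h^5)=\mathcal O(1/n)$. Le Cam's two-point bound completes the proof. □

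### A.4 Proof of Theorem 2.6

Throughout, $Z$ is a standard normal variable independent of the other variables. We use the Markov brothers' inequality in the following form: a polynomial $P$ of degree at most $r$ satisfies $\|P^{(j)}\|\le r^{2j}\|P\|/j!$, with supremum norms over any interval of length $2$.

**Lemma A.5.** *Let $V\in[0,1]$ satisfy $\mathbb P(V\le v)\ge2v/L$ for $0<v\le1/(2L)$. Let $W=U+\tau Z$, with $U$ bounded and $\tau>0$. Suppose that*

$$|\mathbb EP(W)-\mathbb EP(V)|\le r^{-3}\sup_{[0,1]}|P|$$

*for all polynomials of degree at most $2r$. If $r$ is large enough, depending only on $L$, then $\tau^2\le5000(\log r)^3/r^4$.*

*Proof.* Let $T_r$ be the Chebyshev polynomial, so that $T_r(1+2x)\ge\frac12e^{r\sqrt x}$ for $0\le x\le1$. Put $a=(10\log r/r)^2$. The polynomial $T_r(1-2x)^2$ is at most $1$ on $[0,1]$ and at least $r^{20}/4$ outside $(-a,1+a)$. Hence

$$\mathbb P\big(W\notin(-a,1+a)\big)\le8r^{-20}. \tag{A.8}$$

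Next let $z(x)=1+2(a-x)/(2-a)$ and $Q(x)=T_r(z(x))/T_r(z(0))$. Then $Q(0)=1$, $0<Q\le1$ on $[0,a]$, and $|Q|\le2r^{-7}$ on $[a,2]$. The derivative bound gives $Q\ge\frac12$ on $[0,1/(2r^2)]$. Therefore

$$\mathbb EQ(W)\ge\frac1{2Lr^2}-2r^{-7}-r^{-3},\qquad\mathbb EQ(W)^2\le2 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb EQ(W)\le2r^{-7}+\{2\,\mathbb P(W\notin[a,2])\}^{1/2}.$$

Together with (A.8), this gives $\mathbb P(W<a)\ge r^{-5}$ for large $r$.

Shifting $Z$ by $-2a/\tau$ has a likelihood ratio of $L^2$ norm $e^{2a^2/\tau^2}$. Another use of Cauchy–Schwarz gives

$$r^{-5}\le\mathbb P(W-2a<-a)\le\mathbb P(W<-a)^{1/2}e^{2a^2/\tau^2}\le3r^{-10}e^{2a^2/\tau^2}.$$

Thus $\tau^2\le a^2/(2\log r)$. □

*Proof of (i).* Moments of $Y$ of order at most $4r$ are bounded by $(Cr)^{2r}\le n^{1/10+o(1)}$. By Chebyshev's inequality, the true pair is feasible with probability tending to one, uniformly over the class.

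Let $(\sigma_1,\mu_1)$ and $(\sigma_2,\mu_2)$ be feasible, with $\sigma_1>\sigma_2$. Let $G$ be the right endpoint of $\mu_2$. Let $V$ and $W$ have the laws obtained from $\mu_2$ and $\mu_1*\mathcal N(0,\sigma_1^2-\sigma_2^2)$ by the map $y\mapsto(G-y)/(2L)$.

Take a polynomial $P$ of degree at most $2r$, bounded by $1$ on $[0,1]$. The absolute values of its coefficients sum to at most $C^r$. Define

$$P^*(y)=\mathbb EP\Big(\frac{G-y-\mathrm i\sigma_2Z}{2L}\Big).$$

Then $\mathbb EP^*(y+\sigma_2Z)=P((G-y)/(2L))$, and the absolute values of the coefficients of $P^*$ sum to at most $(Cr)^r$. Feasibility of both pairs gives

$$|\mathbb EP(W)-\mathbb EP(V)|\le2n^{-1/3}(Cr)^r\le r^{-3}.$$

By Lemma A.5, $\sigma_1^2-\sigma_2^2\le C(\log r)^3/r^4=\mathcal O(\rho_n)$. Hence $\widehat\sigma^2-\sigma^2=\mathcal O_{\mathbb P}(\rho_n)$. By Lemma A.4, the logarithm in (2.6) equals $d_j/\sigma^2+\mathcal O_{\mathbb P}(h)$, and (i) follows.

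*Proof of (ii).* We use the following correction twice. Let $\Lambda$ be a linear functional on polynomials of degree at most $k$, with $|\Lambda P|\le\eta\sup_I|P|$ on an interval $I$. With $P_j$ the Legendre polynomials transplanted to $I$, put

$$\zeta=|I|^{-1}\sum_{j=0}^{k}(2j+1)(\Lambda P_j)P_j .$$

Then

$$\int_I\zeta P=\Lambda P\quad(\deg P\le k),\qquad\sup_I|\zeta|\le(k+1)^2\eta/|I|. \tag{A.9}$$

For this part, set

$$r=\Big\lceil\frac{5\log n}{\log\log n}\Big\rceil,\qquad m=\Big\lfloor\frac{\log r}8\Big\rfloor,\qquad\tau=e^{-52}\,\frac{m^{3/2}}{r^2}.$$

Thus $\tau^2\asymp\rho_n$. All claims below are for large $n$.

**(a) A bounded substitute for $Z$.** Let $I_0=[-2\sqrt m,2\sqrt m]$, and let $P$ have degree at most $m$ and be bounded by $1$ on $I_0$. The extremal property of $T_m$ gives

$$|P(x)|\le(|x|/\sqrt m)^m\le e^{x^2/8}\qquad\text{for }|x|\ge4\sqrt m .$$

Hence $\Lambda P=\mathbb E[P(Z);|Z|>4\sqrt m]$ satisfies $|\Lambda P|\le e^{-6m}$.

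Restrict the standard normal density to $[-4\sqrt m,4\sqrt m]$ and add the correction (A.9) on $I_0$. This correction is at most $(m+1)^2e^{-6m}$, while the normal density on $I_0$ is at least $e^{-2m}/\sqrt{2\pi}$. We obtain a variable $Z_0$ with the same first $m$ moments as $Z$. It is supported on $[-4\sqrt m,4\sqrt m]$ and has density at least $e^{-8m}/3\ge1/(3r)$ there.

**(b) Two laws for $g(X)$.** Let $\mu_1$ have mass $\frac14$ at each of $\pm1$ and density $\frac14$ on $(-1,1)$, and let $U\sim\mu_1$. The law of $U+\tau Z_0$ is supported on

$$I=[-1-4\tau\sqrt m,\ 1+4\tau\sqrt m].$$

Its density equals $\frac14$ at points of $I$ farther than $4\tau\sqrt m$ from $\pm1$. On the rest of $I$, the atoms alone contribute at least $1/(12r\tau)\ge\frac14$.

Let $P$ have degree at most $r$ and be bounded by $1$ on $I$. Taylor's formula at $U$, the Markov brothers' inequality and $j!\ge(j/e)^j$ give

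$$\begin{aligned}|\mathbb EP(U+\tau Z)-\mathbb EP(U+\tau Z_0)|&\le\sum_{j>m}\frac{2(4\sqrt j\,\tau r^2)^j}{(j!)^2}\\&\le2\sum_{j>m}\Big(\frac{4e^2\tau r^2}{j^{3/2}}\Big)^j\le2\sum_{j>m}e^{-48j}\le4r^{-6}.\end{aligned}$$

Add the corresponding correction (A.9) on $I$ to the law of $U+\tau Z_0$. This correction is $\mathcal O(r^{-4})$, and its derivative is $\mathcal O(r^{-2})$. The result is a probability law $\mu_2$, with density at least $\frac15$ on $I$, whose first $r$ moments are those of $W=U+\tau Z$.

Let $V\sim\mu_2$, and let $q_1,q_2$ be the densities of $\mu_1*\mathcal N(0,1+\tau^2)$ and $\mu_2*\mathcal N(0,1)$. Expand the shifted standard normal density in Hermite polynomials, whose $L^2$ norms under the normal law are $\sqrt{j!}$. Using $\mathbb E|W|^j\le(1+\tau\sqrt j)^j$ and $|V|\le2$, we get

$$\int|q_1-q_2|\le\sum_{j>r}\frac{\mathbb E|W|^j+\mathbb E|V|^j}{\sqrt{j!}}\le2\sum_{j>r}\Big(\frac4{\sqrt r}\Big)^j=o(1/n). \tag{A.10}$$

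**(c) Two models.** Take $f\equiv1$, $s_j=j/(J+1)$, $\sigma_1^2=1+\tau^2$ and $\sigma_2^2=1$. For $i=1,2$, use Lemma A.2 to construct $g_i$ with law $\mu_i$ on each of the $J+1$ pieces and with

$$g_i(0)=\tfrac14,\qquad g_i(s_j\pm)=\pm\frac{\sigma_i^2j}{4J},\qquad g_i(1)=-\tfrac14 .$$

The quantile functions are $5$-Lipschitz, so $g_i$ is $15(J+1)$-Lipschitz on each piece.

Each piece starts at a positive value and ends at a negative one. Near its ends, the path in Lemma A.2 therefore has constant speed, for a time bounded below in terms of $J$. During that time $g_i$ stays in $[-\frac12,\frac12]$, where the density of $\mu_i$ is bounded below and has a bounded derivative. Hence $g_i''$ is bounded near the jumps, uniformly in $n$.

Both triples have $\ell_j(y)=jy/(2J)$. Apply Lemma A.1 with $\omega(y)=e^{-y^2}$. The logarithm of the ratio of the joint densities is a quadratic polynomial in $y$ with leading coefficient $\mathcal O(\tau^2)$. Its coefficients are bounded and Lipschitz in $x$, with Lipschitz derivatives on each side near the jumps, all uniformly in $n$. Both selection probabilities therefore satisfy (A5) and are at least $e^{-2y^2}/L$, once $L$ is large in terms of $J$.

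The two models thus belong to $\mathcal M(\Phi_N)$. By Lemma A.1 and (A.10), the total variation distance between their $n$-sample laws tends to zero. Their first magnitudes differ by $\tau^2/(2J)\asymp\rho_n$, and Le Cam's two-point bound gives (ii). □
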